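# A Complete Calculus for Estimating Causal Effects with Weighting Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting operators, that is, regressions on reweighted data, are a standard building block for estimating causal effects. Their cost grows with the number of configurations of the variables they condition on. We determine, for every causal graph and every family of permitted conditioning sets, whether some combination of weighting operators estimates a given effect. If a graphical *chain criterion* holds, an explicit composition does so. If it fails, every adaptive combination fails too, with any choice of weights, unless it makes super-polynomially many calls. The criterion defines a graph parameter $K$, the *weighting width*, which is computable by minimum cuts. Under overlap, $O(K/\epsilon^2)$ samples and near-linear time give error $\epsilon$. Once the domains exceed a constant size, polynomially many weighting operators need sample size $K$ up to logarithmic factors. As a consequence, for every $k$ there is an effect that $O(d)$ samples determine, but for which weighting needs $d^{k-o(1)}$.

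## 1 Introduction

Whether a causal graph and an observational distribution determine an effect $P_x(y)$ can be decided by complete algorithms (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006). These algorithms place no price on conditioning. With finite data, conditioning on a few high-dimensional variables at once can make a correct formula useless.

Jung, Tian, and Bareinboim (2020a) proposed to build estimators from *weighting operators* and their compositions, and gave sufficient graphical conditions for doing so. They closed by asking how far composition can be taken, and whether other ways of combining the operators reach further. If conditioning is unrestricted, weighting reaches every identifiable effect (Jung, Tian, and Bareinboim 2020b). The purpose of the operators, however, is to cope with dimension, so the questions have a quantitative core: *which conditioning sets are unavoidable, however the operators are combined?* Two examples show that the usual formulas do not reveal the answer. In both, the $Z_i$ and $R_i$ take $d$ values and all other domains have constant size.

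**Example 1: Many confounders and many risk factors.** For $i\le k$, let $Z_i\to X$, let a mediator $A_i$ have parents $X,Z_i,R_i$, and let $A_i$ and $R_i$ be parents of $Y$. Every adjustment set contains all the $Z_i$, and the mechanism of $Y$ involves all the $R_i$. Both standard routes therefore use tables with order $d^k$ cells. Nevertheless, a composition of weighting operators needs only $O(d^2)$ samples. □

**Example 2: Confounded outcomes.** For $i\le k$, let $Z_i\to X$ and let $Y_i$ have parents $X,Z_i$. Add $Y_1\leftrightarrow\cdots\leftrightarrow Y_k$. An exhaustive search estimates the joint effect of $X$ from $O(d)$ samples. Yet any polynomial number of weighting operators needs $d^{k-o(1)}$. □

Earlier work does not decide such cases. Semiparametric estimators exist for broad classes of effects, given rates for nuisance functions chosen in advance (Jung, Tian, and Bareinboim 2021; 2024; Bhattacharya, Nabi, and Shpitser 2022; Guo and Nabi 2024; Guo et al. 2025). For covariate adjustment, the dependence on domain size is well understood (Zeng et al. 2024; Choo et al. 2024; Tan and Syrgkanis 2026). Bhattacharyya et al. (2021) give upper bounds for graphs with small in-degree and small c-components, and leave the best dependence on the alphabet open. Dechter et al. (2024) bound the time needed to evaluate a given plug-in formula. To our knowledge, no earlier result gives matching bounds over all combinations of weighting operators in all graphs. Our contributions are the following:

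1. We give a chain criterion under which an effect is a composition of weighting operators with prescribed conditioning sets (Thm. 1).
2. We prove that the criterion is complete against all adaptive combinations of the operators (Thm. 2).
3. We determine the sample size that weighting requires, up to logarithms (Thm. 3), and attain it in near-linear time (Thm. 4).

The proofs are in Appendix A.

## 2 Preliminaries

Let $G$ be a causal graph on $V=\{V_1,\dots,V_n\}$, listed in topological order. In a structural causal model for $G$, the latent variables $U$ are independent, and two observed variables share one only if a bidirected edge joins them. Variable $V_i$ has $d_i<\infty$ values, and $d(S)=\prod_{V_i\in S}d_i$. We write $PA(S)$ for $S$ together with its observed parents.

For disjoint $X,Y\subseteq V$, a value $x$ and a known function $|h|\le1$, the target is $\psi=\mathbb E_{P_x}[h(Y)]$. Let $D$ be the set of ancestors of $Y$, including $Y$, after $X$ is deleted from $G$. Let $\mu(v)=\prod_iP(v_i)$. Values of probability zero are ignored.

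**Assumption 1** (Overlap). For a known $\Gamma$, we have $\Gamma^{-1}\le P(v)/\mu(v)\le\Gamma$, and $P(x_i)\ge1/\Gamma$ for each treatment.

This assumption concerns only the observed distribution. A *model* will mean a structural causal model for $G$ that satisfies it. Positive constants $C,c,\Lambda$ depend only on $n$ and $\Gamma$ and may change from line to line.

We use the c-factors of Tian and Pearl (2002), rescaled by $\mu$:
$$q[S](v)=\mathbb E_U\prod_{V_i\in S}\frac{P(v_i\mid pa_i,U_i)}{P(v_i)}.$$
The function $q[S]$ depends only on $PA(S)$. Three standard identities follow from the definition:
$$q[S\cup T]=q[S]\,q[T]\quad\text{if $S,T$ are disjoint and no bidirected edge joins them},\tag{1}$$
$$\int q[S]\,d\mu(v_i)=q[S\setminus\{V_i\}]\quad\text{if $V_i\in S$ has no child in $S$},\tag{2}$$
$$\psi=\int q[D]\,h_0\,d\mu,\qquad h_0=h(Y)\,\mathbf 1\{X'=x'\}/\mu(x').\tag{3}$$
Here $X'=X\cap PA(D)$, and $x'$ is the corresponding part of $x$.

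For a weight $W>0$, let $P^W\propto WP$. The *weighting operator* of Jung, Tian, and Bareinboim (2020a) is $\mathcal B[g\mid v_L;W]=\mathbb E_{P^W}[g\mid V_L=v_L]$. We call $L$ its *conditioning set*.

## 3 Effect Estimation by Chains of Weighting Operators

Throughout, $\mathcal L$ is a nonempty family of subsets of $V$ that is closed under taking subsets. It lists the conditioning sets we can afford.

### 3.1 Reachable Sets and Weighting

**Definition 1** (Detachment). The *interface* of disjoint sets $S,T$ is $I(S,T)=PA(S)\cap PA(T)$. They are *detached* if no bidirected edge joins them and $I(S,T)\in\mathcal L$.

Detached sets remain detached when either is made smaller.

**Definition 2** (Reachable sets). A set is *reachable* if it can be obtained from $V$ by the following moves.

- *Deletion:* remove from $S$ a variable that has no child in $S$.
- *Split:* pass from $S$ to a proper subset $S'$ that is detached from $S\setminus S'$.

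When $\mathcal L$ contains every set, these are the moves of Tian and Pearl's algorithm. The name is borrowed from Richardson et al. (2023). The point of the next result is that a split requires only tables on the interface, even when the factor being removed depends on many other variables.

**Proposition 1** (Weights). *Each reachable $S$ has a weight $W_S$ such that the marginal of $P^{W_S}$ on $PA(S)$ has density $q[S]$ relative to $\mu$. Both $W_S$ and $q[S]$ lie in $[\Lambda^{-1},\Lambda]$. One may start from $W_V=1$, keep the weight at a deletion, and at a split set*
$$W_{S'}=W_S\prod_{V_j\in S\setminus S'}\frac{r_{j-1}}{r_j},\qquad r_j=\frac{P^{W_S}(v_{L_j})}{\mu(v_{L_j})},\tag{4}$$
*where $S^{(j)}=S\cap\{V_1,\dots,V_j\}$ and $L_j=I(S',S\setminus S')\cap PA(S^{(j)})$.*

For example, splitting off $X$ in the back-door graph gives the stabilized weight $P(x)/P(x\mid z)$.

### 3.2 Chain Criterion and Composition

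**Definition 3** (Chain criterion). An *$\mathcal L$-chain* is an ordered partition $(S_1,\dots,S_m)$ of $D$ in which each $S_j$ is reachable and is detached from $D_j=S_{j+1}\cup\dots\cup S_m$.

**Theorem 1** (Chain composition). *Given an $\mathcal L$-chain, let $I_j=I(S_j,D_j)$ and $W_j=W_{S_j}$. For each value $o$ of $PA(D_j)\setminus I_j$, define*
$$h_j(v_{I_j},o)=\frac{P^{W_j}(v_{I_j})}{\mu(v_{I_j})}\;\mathcal B\big[h_{j-1}(V_{PA(S_j)},o)\,\big|\,v_{I_j};W_j\big].\tag{5}$$
*Then $h_m=\psi$.*

Eq. (5) performs variable elimination with one weighted regression per step. The value $o$ indexes the response. It is never conditioned on, so its domain does not affect the sample size.

## 4 Limits of Combining Weighting Operators

### 4.1 Weighting Schemes

To rule out other combinations, we need a definition that includes them all. For $L\subseteq V$ and $|g|\le1$, define the table
$$T_L[g](v_L)=\mathbb E_P\big[g(V)\,\mathbf 1\{V_L=v_L\}\big].$$
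After rescaling, a bounded weighting operator is the ratio $T_L[Wg]/T_L[W]$.

**Definition 4** (Weighting scheme). A *weighting scheme* is a possibly randomized procedure that learns about $P$ only through calls $(L,g)$. Each call returns an array within a stated $\ell_1$ tolerance of $T_L[g]$. Calls may depend arbitrarily on earlier answers, and computation between calls is unlimited. The scheme is *$\epsilon$-accurate* if, for every model and every admissible way of answering, its output is within $\epsilon$ of $\psi$ with probability at least $2/3$.

This covers compositions, quotients, nested weights, and weights fitted by gradient steps or moment balancing. The function $g$ may depend on all of $V$. Calls with $L=\emptyset$ are the statistical queries of Kearns (1998).

Our lower bounds need some room in each domain. Call the domains *rich* if $d_i\ge2^{2^n}$ for all $i$ and $d_i\le\Gamma/2$ for each treatment. Below, $\epsilon_0>0$ depends only on $n$.

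### 4.2 Completeness of the Chain Criterion

Call a variable *free* if adding it to a member of $\mathcal L$ always gives a member of $\mathcal L$.

**Theorem 2** (Completeness). *Consider schemes whose conditioning sets lie in $\mathcal L$ and whose tolerance is $\tau$.*

1. *If an $\mathcal L$-chain exists, some scheme with at most $C\,d(V)$ calls has error at most $C\tau$.*
2. *Suppose that no $\mathcal L$-chain exists, the domains are rich, and every variable that is not free has at least $M$ values. Then, for some $x$ and $h$, every $\epsilon_0$-accurate scheme needs at least $c\exp\{c(\tau^2M)^{1/n}\}$ calls.*

Thus deletion, splitting and composition already have the full power of weighting operators.

### 4.3 Weighting Width

An empirical table on $L$ computed from $N$ records has expected $\ell_1$ error at most $\sqrt{d(L)/N}$. We say that a scheme has *sample size $N$* if it may condition on any $L$ and receives answers with this tolerance.

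**Definition 5** (Weighting width). The *weighting width* $K$ is the least integer $\theta\ge1$ such that a chain exists for $\{L:d(L)\le\theta\}$.

By the completeness results cited in Sec. 1, an effect is identifiable exactly when every c-component of $D$ is reachable with $\mathcal L$ unrestricted. Hence every identifiable effect has a finite width.

**Theorem 3** (Sample size of weighting). *Let the effect be identifiable, with width $K$.*

1. *Some scheme with sample size $N$ and at most $C\,d(V)$ calls has error at most $C\sqrt{K/N}$.*
2. *Let the domains be rich and $K\ge2$. For some $x$ and $h$, every $\epsilon_0$-accurate scheme with at most $Q\ge2$ calls has sample size*
$$N\ge\frac{cK}{(\log Q)^n}.$$

Suppose the domain sizes are constant multiples of powers of $d$, so that $K=\Theta(d^w)$. Then $w$ is the exact exponent of the required sample size, even if $\exp(d^{o(1)})$ calls are allowed.

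**Proposition 2** (Computing the width). *The width and a chain attaining it can be found with a number of minimum-cut computations polynomial in $n$ and $\log d(V)$.*

The width also constrains estimators that compare records with one another. Say that an estimator has *order $r$* if it is a sum of functions of at most $r$ records each, as a U-statistic is.

**Proposition 3** (Estimators of low order). *In the setting of Thm. 3(2), an estimator of order $r\ge1$ with root mean squared error at most $\epsilon_0$ in every model needs $N\ge c\sqrt K/r^{n/2}$ i.i.d. records.*

The lower bounds borrow three ideas. Parity mechanisms come from the completeness proofs for identification (Huang and Valtorta 2006; Shpitser and Pearl 2006). Random functions of a covariate act as confounders in Robins and Ritov (1997). Planted products of signs are known to be hard for statistical queries (Feldman, Perkins, and Vempala 2018; Dudeja and Hsu 2021). The new step is a single model that cancels, simultaneously for all $L\in\mathcal L$, every observable trace of a signal that survives the intervention.

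## 5 Chain-based Empirical Estimators

Given i.i.d. records, we compute the weights in Eq. (4) from empirical tables, using a separate fold for each stage. Eq. (5) can then be evaluated without enumerating $o$. Draw a weighted record for $S_m$. Next draw a weighted record for $S_{m-1}$ among those that match on the interface, and continue back to $S_1$.

**Theorem 4** (Empirical chain estimator). *For an identifiable effect of width $K$, there is an estimator based on $N$ i.i.d. records with $\mathbb E|\widehat\psi-\psi|\le C\sqrt{K/N}$ in every model. Given the chain, it uses $O(N\log N)$ arithmetic operations, comparisons of values and evaluations of $h$.*

No parametric model is assumed for the weights or the regressions.

## 6 Case Studies

**Front-door.** Take $X\to Z\to Y$ with $X\leftrightarrow Y$. The only first move that keeps $Y$ splits off $Z$, with interface $\{X,Z\}$. The chain $(\{Y\},\{Z\})$ needs nothing larger, so $K=d_Xd_Z$. Eq. (5) becomes the composition in Prop. 2 of Jung, Tian, and Bareinboim (2020a), which therefore has optimal width.

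**Surrogate endpoints.** Take $W_1\to W_2\to X\to Y$ with $W_1\leftrightarrow X$ and $W_1\leftrightarrow Y$. To reach $\{Y\}$ we must split off $W_2$, delete $W_1$, and split off $X$. Hence $K=\max(d_{W_1}d_{W_2},d_X)$, and the estimand is $\mathcal B[h(Y)\mid x;P(w_2)/P(w_2\mid w_1)]$.

**Example 1.** Each $Z_i$, $R_i$ and $A_i$ can be split off across an interface with at most two large variables. After they are all removed, $X$ and $Y$ have an empty interface. The singletons of $D$, with $Y$ last, thus form a chain, and $K=O(d^2)$. A chain with one block would have to split $X$ from all the $Z_i$, at a cost of at least $d^k$. So composition can lower the exponent by an arbitrary amount.

**Example 2.** No split separates the $Y_i$, so they lie in one block. While they are present, $X$ cannot be deleted. It must be split off across an interface that contains every $Z_i$. Hence $K=\Theta(d^k)$.

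**Proposition 4** (An unbounded gap). *In Example 2, $O(d/\epsilon^4)$ i.i.d. records suffice for expected error $\epsilon$. With rich domains, weighting schemes with polynomially many calls need sample size $d^{k-o(1)}$, and estimators of order $d^{o(1)}$ need $d^{k/2-o(1)}$ records, for error $\epsilon_0$.*

## 7 Conclusions

The chain criterion decides which effects weighting operators can estimate from given conditioning sets, and the width gives their sample cost. No other way of combining polynomially many operators improves on chain composition by more than logarithmic factors.

The results have three limits. The graph is fixed while the domains grow, and the constants increase rapidly with $n$. The general lower bound uses treatments and other variables with many levels, and we do not know whether it holds in every graph when some of them must be binary. Finally, Thm. 3(2) concerns schemes that tolerate any error of the stated size. Prop. 4 shows that it cannot extend to all estimators, and the exact cost for arbitrary polynomial-time estimators is not determined here.

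# Appendix

## A Proofs

### A.1 Chains and Their Estimation

**Proof of Prop. 1.** We show, by induction over the at most $n$ moves, that the bounds hold and that
$$\mathbb E_P[W_S\,g]=\int q[S]\,g\,d\mu\quad\text{for every function $g$ of }PA(S).\tag{6}$$
Taking $g=1$ and using Eq. (2) gives $\mathbb E_PW_S=1$, so Eq. (6) implies the claim. It holds for $S=V$. A deleted variable does not belong to $PA$ of the remaining set, so Eq. (2) preserves both Eq. (6) and the bounds. In particular, $W_S$ also serves for every prefix $S^{(j)}$.

Consider a split. Put $T=S\setminus S'$ and $I=I(S',T)$, and let $\pi$ integrate out $V\setminus I$ under $\mu$. By Eq. (1), $q[S^{(j)}]=q[S'^{(j)}]\,q[T^{(j)}]$. Hence
$$q[S']=\prod_{V_j\in S'}q[S^{(j)}]/q[S^{(j-1)}],$$
which bounds $q[S']$ above and below.

The two factors of $q[S^{(j)}]$ share no argument outside $I$, and $\mu$ is a product measure. Together with Eq. (6) for $S^{(j)}$, this gives
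$$r_j=\pi q[S^{(j)}]=\pi q[S'^{(j)}]\cdot\pi q[T^{(j)}].$$
Therefore $\prod_{V_j\in T}r_j/r_{j-1}$ telescopes to $\pi q[T]$. So $W_{S'}=W_S/\pi q[T]$, and it is bounded above and below because each $r_j$ is. For a function $g$ of $PA(S')$,
$$\mathbb E_P[W_{S'}g]=\int q[S']\,g\,\frac{q[T]}{\pi q[T]}\,d\mu=\int q[S']\,g\,d\mu.$$
The last step integrates out the variables outside $PA(S')$. □

**Proof of Thm. 1.** Put $D_0=D$. The set $PA(D_{j-1})$ is the disjoint union of $PA(S_j)$ and $PA(D_j)\setminus I_j$, so the recursion is well defined. By Eq. (6), $h_j$ is the $\mu$-integral of $q[S_j]h_{j-1}$ over $PA(S_j)\setminus I_j$. The function $q[D_j]$ does not depend on those variables. By Eq. (1),
$$\int q[D_j]\,h_j\,d\mu=\int q[D_{j-1}]\,h_{j-1}\,d\mu.$$
The common value is $\psi$ by Eq. (3). Since $D_m=\emptyset$, it is also $h_m$. □

**Lemma 1.** *Let $a=rb$ be arrays, where $b\ge0$ and $r$ takes values in a closed interval $J\subseteq[-\Lambda,\Lambda]$. Let $\widehat r$ be $\widehat a/\widehat b$ clipped to $J$ where $\widehat b>0$, and any point of $J$ elsewhere. Then*
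$$\sum b\,|\widehat r-r|\le\|\widehat a-a\|_1+3\Lambda\|\widehat b-b\|_1.$$

*Proof.* Where $\widehat b>0$, we have $\widehat b|\widehat r-r|\le|\widehat a-r\widehat b|\le|\widehat a-a|+\Lambda|\widehat b-b|$. Replacing $\widehat b$ by $b$ on the left adds at most $2\Lambda|\widehat b-b|$. Elsewhere, $b\le|\widehat b-b|$. □

**Proof of Thms. 2(1) and 3(1).** Follow Eqs. (4) and (5) with estimated quantities, clipping each to its known range. Measure errors of functions in $L_1(\mu)$ and errors of tables in $\ell_1$. There are three kinds of stage.

(a) To estimate $\mu(v_L)$, call the one-variable tables, replace each by an $\ell_1$-nearest probability vector, and multiply. The error is at most twice the sum of the call errors. Estimate each $P(x_i)$ by a call with empty conditioning set, clipped to $[1/\Gamma,1]$.

(b) To estimate $P^W(v_L)/\mu(v_L)$, call $T_L[\widehat W]$. It differs from $T_L[W]$ by at most $\Gamma\|\widehat W-W\|_{L_1(\mu)}$. Apply Lemma 1 with $b=\mu(v_L)$.

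(c) To estimate the operator in Eq. (5), call $T_{I_j}[\widehat W_j]$ and, for each $o$, $T_{I_j}[\widehat W_j\widehat h_{j-1}(\cdot,o)]$. Since $P\le\Gamma\mu$, the latter differs from its population version, on average over $o\sim\mu$, by at most
$$C\big(\|\widehat W_j-W_j\|_{L_1(\mu)}+\|\widehat h_{j-1}-h_{j-1}\|_{L_1(\mu)}\big).$$
Apply Lemma 1 with $b=T_{I_j}[W_j]\ge\mu(v_{I_j})/\Lambda$.

Products and quotients are Lipschitz on the clipped ranges. The number of stages depends only on $n$. By induction,
$$|\widehat h_m-\psi|\le C\sum_{\text{stages}}(\text{call error of the stage}),\tag{7}$$
where errors in stages (c) are averaged over $o\sim\mu$. All conditioning sets lie in $\mathcal L$, and there are at most $C\,d(V)$ calls. This proves Thm. 2(1). For Thm. 3(1), take $\mathcal L=\{L:d(L)\le K\}$ and $\tau=\sqrt{K/N}$. □

**Proof of Thm. 4.** If $N$ is less than the number of stages, output zero. Otherwise answer each stage with empirical tables from its own fold of $N'\ge cN$ records. Given the earlier folds, a call has expected error at most
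$$C\sum_{v_L}\sqrt{P(v_L)/N'}\le C\sqrt{K/N}.$$
Taking expectations in Eq. (7) bounds the error of $\widehat h_m$.

In stage (c), the estimated operator is the $\widehat W_j$-weighted average over the records in the cell $v_{I_j}$, so clipping has no effect. Set it to zero for an empty cell. Now proceed for $j=m,\dots,1$. Given an assignment to $PA(D_j)$, draw a record from the matching cell with probability proportional to $\widehat W_j$, and use it to extend the assignment to $PA(D_{j-1})$. Return $\widehat h_0$ times the product of the estimated prefactors in Eq. (5), or zero if a cell was empty.

This output is bounded by $C$ and has conditional mean $\widehat h_m$ given the data. Averaging $N$ repetitions adds expected error at most $C/\sqrt N$. After each fold is sorted by cell and its cumulative weights are stored, every lookup and draw costs $O(\log N)$. □

### A.2 Lower Bounds

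Assume throughout this subsection that no $\mathcal L$-chain exists.

**Lemma 2.** *There is a nonempty $D^*\subseteq D$ with the following property. For every nonempty $S\subseteq D^*$ detached from $D^*\setminus S$, there is $F\supsetneq S$ such that:*

- *(F1) every variable in $F\setminus S$ has a child in $F$;*
- *(F2) no nonempty $R\subseteq F\setminus S$ is detached from $F\setminus R$;*
- *(F3) $F$ contains a treatment.*

*Proof.* Starting from $D$, keep removing nonempty reachable sets $S_1,S_2,\dots$ that are detached from what remains. As there is no chain, this stops at a nonempty $D^*$. A set $S$ as in the statement is then unreachable. Let $F$ be a minimal reachable superset of $S$. Minimality gives (F1) and (F2).

Suppose $F$ has no treatment. By (F1), each variable of $F$ has a directed path within $F$ to $S$, so $F\subseteq D$. If $F$ meets some $S_i$, let $R=F\cap S_i$ for the first such $i$. Otherwise let $R=F\setminus S\subseteq D^*\setminus S$. In both cases $R$ contradicts (F2). □

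**Links.** Join distinct variables $a,a'$ by one *link of type $Z$* for each $Z\in PA(a)\cap PA(a')$, and by a *latent link* if $a\leftrightarrow a'$. For $L\in\mathcal L$, a link is *$L$-hidden* if it is latent or its type lies outside $L$. Disjoint sets that are joined by no $L$-hidden link are detached.

Let $\mathcal S$ consist of all connected components of $D^*$ under $L$-hidden links, as $L$ ranges over $\mathcal L$. For each $S\in\mathcal S$, fix a set $F_S$ from Lemma 2. Then:

(∗) *If $S$ is a component for $L$, then $F_S$ is connected by $L$-hidden links.*

Indeed, $S$ lies in one component of $F_S$, and any other component would violate (F2).

**A model on signs.** Take independent fair signs $\xi_{0,e}$ for the links $e$ within $D^*$, and $\xi_{S,e}$ for the links within each $F_S$. Each variable $a$ outputs $2^n$ signs: a main sign $s_a$, and a sign $b_{S,a}$ for each nonempty $S\subseteq V$.

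Let each variable of $D\setminus Y$ choose a child in $D$. For $a\in D$, let $\chi_a$ be $s_a$ times the main signs of the variables that chose $a$. The map $s\mapsto\chi$ is a triangular bijection, and
$$\prod_{a\in D}\chi_a=\prod_{a\in Y}s_a=:h(Y).$$

Separately for each $S\in\mathcal S$, let each variable of $F_S\setminus S$ choose a child in $F_S$. For $a\in F_S$, let $t_{S,a}$ be the product of the signs $\xi_{S,e}$ on links at $a$ and of the signs $b_{S,a'}$ of the variables $a'$ that chose $a$. For $a\in D^*$, let $t_{0,a}$ be the product of the $\xi_{0,e}$ on links at $a$.

Put $\rho=2^{-n}/(10n)$ and $\rho'=\rho(1+\rho^{-n})^{-2^n}$. For each $S\in\mathcal S$, let $\kappa_{S,a}=-\rho^{-|F_S\setminus S|}$ for one $a\in S$, and $\kappa_{S,a}=1$ for the others. Given its parents and the $\xi$'s, a variable draws its signs independently, with the following densities relative to a fair sign:
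$$\begin{aligned}
b_{S,a}&:\quad1+\rho\,b_{S,a}t_{S,a}&&(S\in\mathcal S,\ a\in F_S\setminus S),\\
s_a&:\quad1+\rho\,\chi_a&&(a\in D\setminus D^*),\\
s_a&:\quad1+\rho'\chi_a\,t_{0,a}\prod_{S\in\mathcal S:\,a\in S}(1+\kappa_{S,a}t_{S,a})&&(a\in D^*).
\end{aligned}$$
All other signs are fair. Every density lies in $[1-\rho,1+\rho]$. The *null model* keeps only the second line, so its joint density is $f_0=\prod_{a\in D\setminus D^*}(1+\rho\chi_a)$.

**Lemma 3.** *(a) For every $L\in\mathcal L$, averaging the joint density over the signs on $L$-hidden links gives $f_0$. (b) Under any intervention on $X$, with all $\xi$'s averaged, $h(Y)$ has mean $\delta=\rho^{|D\setminus D^*|}\rho'^{|D^*|}$. In the null model this mean is zero.*

*Proof.* Expanding the third line, the joint density is
$$f_0\sum_{A\subseteq D^*}\rho'^{|A|}\Big(\prod_{a\in A}\chi_at_{0,a}\Big)\prod_{S\in\mathcal S}\Phi_S(A),\tag{8}$$
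where
$$\Phi_S(A)=\prod_{a\in A\cap S}(1+\kappa_{S,a}t_{S,a})\prod_{a\in F_S\setminus S}(1+\rho\,b_{S,a}t_{S,a}).$$
The families $\xi_0$ and $\xi_S$ are independent, so we may average the factors separately. The terms in the expansion of $\Phi_S(A)$ are indexed by sets $R\subseteq(A\cap S)\cup(F_S\setminus S)$. In the term for $R$, the sign $\xi_{S,e}$ occurs exactly once if $e$ joins $R$ to $F_S\setminus R$, and an even number of times otherwise. The term therefore vanishes whenever the sign on such a crossing link is averaged.

(a) First take $A=\emptyset$. By (F2), every nonempty $R\subseteq F_S\setminus S$ has an $L$-hidden crossing link. Each $\Phi_S(\emptyset)$ thus averages to $1$, and this summand contributes $f_0$.

Now take $A\ne\emptyset$. The product of the $t_{0,a}$ averages to zero unless $A$ is a union of components of $D^*$ under $L$-hidden links. In that case, choose one such component $S\subseteq A$. By (∗), only $R=\emptyset$ and $R=F_S$ survive in $\Phi_S(A)$. In the latter term, each sign that occurs does so twice. Hence $\Phi_S(A)$ averages to
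$$1+\rho^{|F_S\setminus S|}\prod_{a\in S}\kappa_{S,a}=0.$$

(b) The intervention fixes the outputs of the treatments and removes their factors from each $\Phi_S(A)$. Every remaining $R$ is a proper subset of $F_S$, by (F3). Since $F_S$ is connected, each $\Phi_S(A)$ now averages to $1$.

Under the uniform measure, the $\chi_a$ are independent fair signs. The mean of $h(Y)$ is therefore the coefficient of $\prod_{a\in D}\chi_a$ in the averaged Eq. (8). Only $A=D^*$ contributes, and $\prod_{a\in D^*}t_{0,a}=1$, so the coefficient is $\delta$. In $f_0$ the coefficient is zero because $D^*\ne\emptyset$. □

**Realization on $G$.** Give $V_i$ an independent uniform *tag* with $\lambda_i=\lfloor d_i/2^{2^n}\rfloor\ge c\,d_i$ values. Its value encodes its signs and its tag. Unused values have probability zero, and mechanisms read an unused parent value as a fixed used one.

Signs on latent links remain latent variables. For every sign on a link of type $Z$, fix a table mapping tags of $Z$ to $\pm1$, and replace the sign by the entry at the current tag of $Z$. Both endpoints can read that tag, since $Z$ is a parent of each endpoint or is the endpoint itself. Each collection $H$ of tables thus defines a structural causal model $M_H$ for $G$. Let $M_0$ be the null model with the same tags, and let $x$ be any used value.

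Relative to the uniform law $u$ on used values, both $P$ and $\mu$ have densities in $[(1-\rho)^{n2^n},(1+\rho)^{n2^n}]\subseteq[0.9,1.11]$. Also $P(x_i)\ge0.9/d_i$. So Assumption 1 holds for rich domains.

Draw all table entries independently and uniformly. For any fixed tags, the entries read are independent fair signs. Lemma 3(b) gives
$$\mathbb E_H\,\psi(M_H)=\delta,\qquad\psi(M_0)=0.\tag{9}$$
Set $\epsilon_0=\rho'^n/4\le\delta/4$.

**Lemma 4.** *For any call $(L,g)$ with $L\subseteq V$, let $\Delta_H$ be the $\ell_1$ distance between its exact answers in $M_H$ and $M_0$. For $p\ge2$,*
$$\big(\mathbb E_H\Delta_H^p\big)^{1/p}\le C\,p^{n/2}\max_{I\notin\mathcal L}d(I\setminus L)^{-1/2},$$
*where an empty maximum is zero.*

*Proof.* Average Eq. (8) over the latent links, and expand the result in monomials of the remaining $\xi$'s. Their number is bounded in terms of $n$. Each coefficient is a function of the output signs and is bounded by $2$. Lemma 3(a) says that the constant term is $f_0$, and that a nonconstant monomial has coefficient zero if its set of types belongs to $\mathcal L$.

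Consequently, the density $f_H$ of $M_H$ differs from $f_0$ by a bounded number of terms of the form
$$\gamma(\text{signs})\prod_{Z\in I}\sigma_Z(\text{tag of }Z),\qquad I\notin\mathcal L,\quad|\gamma|\le2.$$
Here $\sigma_Z$ is a nonempty product of distinct tables of type $Z$. Within one term, the $\sigma_Z$ are therefore independent uniform sign tables.

Fix a term and a used value $v_L$, and put $\lambda=\prod_{V_i\in I\setminus L}\lambda_i$. Up to sign, $\mathbb E_u[g\gamma\prod_Z\sigma_Z\mid v_L]$ is a multilinear polynomial of degree at most $n$ in the entries of the tables $\sigma_Z$ with $Z\in I\setminus L$. It has $\lambda$ distinct monomials, with coefficients at most $2/\lambda$ in absolute value. Its $L_2$ norm is thus at most $2/\sqrt\lambda$.

A polynomial $\phi$ of degree at most $n$ in independent fair signs satisfies $\|\phi\|_p\le(p-1)^{n/2}\|\phi\|_2$ (O'Donnell 2014, Thm. 9.21). Apply this bound, average over $v_L\sim u$, and sum over the terms using Minkowski's inequality. Finally, $\lambda\ge c\,d(I\setminus L)$. □

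**Proof of Thms. 2(2) and 3(2).** Consider a scheme with at most $Q\ge1$ calls, and put $p=2+\log(20Q/\delta)$. Suppose that every permitted call has tolerance at least $e$ times the bound in Lemma 4. We show that the scheme is not $\epsilon_0$-accurate.

Run it with the exact answers of $M_0$. Its calls are then independent of $H$. By Markov's inequality and a union bound, these answers are all admissible for $M_H$, except with probability at most $Qe^{-p}\le\delta/20$ over $H$ and the scheme's coins.

By Eq. (9) and $\psi\le1$, we have $\psi(M_H)>\delta/2$ with probability at least $\delta/2$. So for some such $H$, the null answers are admissible with probability at least $9/10$ over the coins. In $M_H$, give the null answer whenever it is admissible. The outputs in $M_H$ and $M_0$ then agree with probability at least $9/10$. No number is within $\delta/4$ of both effects, so the scheme cannot succeed with probability $2/3$ in both models.

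For Thm. 2(2), let $L\in\mathcal L$ and $I\notin\mathcal L$. Then $I\setminus L$ contains a variable that is not free, so $d(I\setminus L)\ge M$. Accuracy thus requires $\tau\le Cp^{n/2}M^{-1/2}$, which rearranges to the stated bound on $Q$.

For Thm. 3(2), take $\mathcal L=\{I:d(I)<K\}$, which has no chain. For any $L$ and any $I\notin\mathcal L$, we have $d(I\setminus L)\ge K/d(L)$. Accuracy thus requires $\sqrt{d(L)/N}\le Cp^{n/2}\sqrt{d(L)/K}$ for some $L$. Hence $N\ge cK/(\log Q)^n$. □

**Proof of Prop. 3.** We use the standard low-degree expansion; see Brennan et al. (2021). Keep $\mathcal L=\{I:d(I)<K\}$. Let $\mathbb E_0$ denote expectation under $M_0$, and put $\ell_H=f_H/f_0-1$. Then $|\ell_H|\le1$ and $\mathbb E_0\ell_H=0$.

The likelihood ratio of $N$ records is $\sum_{J\subseteq[N]}\prod_{i\in J}\ell_H(V_{(i)})$. Terms with $|J|>r$ are orthogonal to an estimator $\widehat\psi$ of order $r$. By Cauchy–Schwarz, the means of $\widehat\psi$ under the mixture of the $M_H$ and under $M_0$ differ by at most $\sqrt{\beta\,\mathrm{Var}_0\,\widehat\psi}$, where
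$$\beta=\sum_{j=1}^r\binom Nj\,\mathbb E_{H,H'}\big(\mathbb E_0[\ell_H\ell_{H'}]\big)^j$$
and $H'$ is an independent copy of $H$.

For fixed $H'$, $|\mathbb E_0[\ell_H\ell_{H'}]|$ is $\Delta_H$ for the call $(\emptyset,\ell_{H'})$. Lemma 4 with $p=r+1$ gives $\beta\le\sum_{j=1}^r(CNr^{n/2}/\sqrt K)^j$. This is at most $1$ when $N\le c\sqrt K/r^{n/2}$. Root mean squared error $\epsilon_0$ in all models would then imply $\delta-2\epsilon_0\le\epsilon_0$, by Eq. (9). This contradicts $\epsilon_0\le\delta/4$. □

### A.3 Computation and the Gap

**Proof of Prop. 2.** By binary search, it suffices to treat $\mathcal L=\{L:d(L)\le\theta\}$.

*Finding detached sets.* Given $T\subseteq V$, form a hypergraph on $T$. It has a hyperedge $\{a\in T:V_i\in PA(a)\}$ of weight $\log d_i$ for each $i$, and an edge of weight greater than $\log\theta$ for each bidirected edge. Let $\varphi$ be its cut function. Then $S$ is detached from $T\setminus S$ exactly when $\varphi(S)\le\log\theta$. To find a nonempty such $S$ inside a given $R\subsetneq T$, compute a minimum cut between each $a\in R$ and $T\setminus R$. Hypergraph minimum cuts reduce to ordinary ones (Lawler 1973).

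*Testing reachability.* Starting from $V$, make moves that retain $S$ until none is possible, ending at $F$. Suppose $S$ is reachable but $F\ne S$. In a derivation of $S$, take the first move that removes part of $F$. Its restriction to $F$ is a valid move that retains $S$, a contradiction. So $S$ is reachable exactly when $F=S$.

*Greedy removal is safe.* Suppose a chain exists and the removal process of Lemma 2 has left a nonempty $T$. Let $S_j$ be the first block of that chain to meet $T$. Then $S_j\cap T$ is detached from $T\setminus S_j$. It is also reachable: start from $S_j$ and split off its intersections with the greedily removed sets, in their order of removal. So the process can continue.

*Finding a removable set.* If $S$ is removable from $T$, so is every nonempty $S'\subseteq S$ with $\varphi(S')\le\log\theta$, because $S'$ is detached from $S\setminus S'$. It is therefore enough to test the minimal nonempty sets with $\varphi\le\log\theta$. These are pairwise disjoint, since cut functions satisfy $\varphi(A\setminus B)+\varphi(B\setminus A)\le\varphi(A)+\varphi(B)$. Find one by repeatedly excluding a vertex from the search region. Then exclude that whole set, and repeat until none remains. □

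**Proof of Prop. 4.** The lower bounds follow from Thm. 3(2), Prop. 3 and $K=\Theta(d^k)$.

For the upper bound, back-door adjustment gives $\psi=\mathbb E[g(Z)]$, where
$$g(z)=\mathbb E[h(Y)\mid x,z]=\mathbb E_U\sum_yh(y)\prod_iP(y_i\mid x,z_i,U_i).$$
Every $[0,1]$-valued function of $z_i$ is a convex combination of indicators. Hence $g/d(Y)$ lies in the convex hull of the at most $2^{kd+1}$ functions $\pm\prod_i\mathbf 1\{z_i\in E_i\}$.

The convex hull of $J$ functions bounded by $1$ has Rademacher complexity at most $\sqrt{2\log J/N}$. Empirical risk minimization with a bounded Lipschitz loss has expected excess risk at most a constant times that complexity (Shalev-Shwartz and Ben-David 2014, Ch. 26). Minimizing the loss $\mathbf 1\{X=x\}(h(Y)-\widehat g(Z))^2$ over the scaled hull therefore gives
$$\mathbb E\big[\mathbf 1\{X=x\}(\widehat g-g)^2\big]=O\big(\sqrt{d/N}\big).$$
The $Z_i$ are independent, so Assumption 1 implies $P(x\mid z)\ge\Gamma^{-2}$. Averaging $\widehat g$ over a second fold then estimates $\psi$ with expected error $O((d/N)^{1/4})$. □
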